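# Lower Bounds for ε-Criticality in DC Optimization with Cancelling Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bundle methods for difference of convex (DC) programming stop when the ε-subdifferentials of the two DC components nearly intersect. The components may be much steeper than their difference. We show that in high dimension this makes the stopping condition expensive for every algorithm, deterministic or randomized, that evaluates the components and their subgradients. For sufficiently small fixed tolerances and 1-Lipschitz objectives with initial gap at most one, no finite number of evaluations suffices for all decompositions and dimensions. Quantitatively, let $\rho$ be a radius within which subgradients of the components are ε-subgradients. For every $\eta>0$, the worst case requires $\rho^{-1+\eta}$ evaluations as $\rho\to0$, at tolerances that are only polylogarithmically small. A known sampling method attains the exponent 1. For $M$-Lipschitz components, the same examples require $M^{2/3-\eta}$ evaluations.

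**Keywords:** Nonsmooth optimization, DC functions, ε-critical points, Oracle complexity, Lower bounds

## 1 Introduction

We study the cost of locally solving the problem

$$\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{1}$$

where the DC components $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex. Joki, Bagirov, Karmitsa and Mäkelä [8] introduced the proximal bundle method PBDC for this problem. They proved that it stops after finitely many steps at a point $x$ satisfying

$$\|\xi_1-\xi_2\|\le\delta\quad\text{for some }\xi_1\in\partial_\varepsilon f_1(x),\ \xi_2\in\partial_\varepsilon f_2(x).\tag{2}$$

We call such a point *$(\delta,\varepsilon)$-critical*.

PBDC requires a Lipschitz constant $M$ of the components. From it the method computes a radius $\rho$ of order $\varepsilon/M$, within which subgradients are ε-subgradients, and this radius determines its shortest steps. However, $M$ belongs to the decomposition, and the Lipschitz constant $L$ of the objective can be far smaller. Moreover, curvature shared by the components enlarges both ε-subdifferentials and so weakens (2). One might therefore hope to reach (2) at a cost governed only by $L$, the tolerances and the initial gap $\Delta$.

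In this paper, we prove that this is impossible, even for infinitely differentiable components. The dimension is unrestricted and $L=\Delta=1$. For a small absolute tolerance $\delta=\varepsilon$, the worst-case number of evaluations is unbounded. Among bounds that are polynomial in the inverse tolerances, the optimal exponent of $1/\rho$ is exactly 1. The optimal exponent of $M$ lies between $2/3$ and $1$; we do not determine it.

The worst-case examples in [1, 7] concern one particular method, the DC algorithm. Lower bounds for general methods are known for other stopping conditions:

- Li and Pan [12] settle the deterministic complexity of Moreau envelope stationarity for weakly convex functions.
- Kornowski [10] proves the bound $\Omega(\Delta L^2/(r\delta^3))$ for Goldstein stationarity with radius $r$ and zero-respecting methods. In its range of validity this bound is $O(L^4/\delta^4)$.
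- For deterministic methods that evaluate only $f$, Kong and Lewis [9] bound the cost of Goldstein stationarity through a nonconvexity modulus. Ding and Yuan [6] give a lower bound that is exponential in the dimension, using DC examples.
- Closest in spirit, Kornowski and Shamir [11] show that even randomized methods cannot efficiently get near a point with a small Clarke subgradient.

These results do not imply ours. A point satisfying (2) need not be Goldstein stationary or close to a stationary point, and our algorithms see both components. To our knowledge, no earlier lower bound for (2) grows faster than a polynomial in $L/\delta$ and $\Delta/\varepsilon$.

We use several known devices: Nesterov's chain of differences [13], zero-chains with random rotations [3, 14], and a smooth cutoff of tail coordinates similar to that in [2]. The new ingredient is a tree of small perturbations. Each hides one descent direction while leaving a tilted direction along which both components are almost affine.

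Section 2 gives the definitions and the upper bound. The tree construction is described in Section 3, and its hardness properties are established in Section 4. The lower bounds are proved in Section 5 and discussed in Section 6. Section 7 concludes.

## 2 Preliminaries

All norms are Euclidean. For a convex function $f_i$, the set $\partial_\varepsilon f_i(x)$ consists of all $\xi$ such that $f_i(x')\ge f_i(x)+\xi^T(x'-x)-\varepsilon$ for every $x'$.

An *oracle call* at $x$ returns the values of both components and one subgradient of each. An algorithm makes calls adaptively, possibly at random, and then returns a point. This point need not have been queried, and no certificate of (2) is required.

We take $x_0=0$, put $\mathcal F_0=\{x\mid f(x)\le f(x_0)\}$, and consider the following assumptions.

- **A1** The set $\mathcal F_0$ is compact, $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$.
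- **A2** Both components are $M$-Lipschitz on $\mathbb R^n$.
- **A3** For $i=1,2$, we have $\partial f_i(x')\subset\partial_\varepsilon f_i(x)$ whenever $x\in\mathcal F_0$ and $\|x'-x\|\le\rho$.

Assumption **A2** implies **A3** with $\rho=\varepsilon/(2M)$; compare [8, Theorem 2.1]. An upper bound follows from the next result, which builds on [15].

**THEOREM 2.1.** [5] *Assume **A1**, let $r>0$ and $0<\delta\le L$, and put $K=\lceil4\Delta/(r\delta)\rceil$. With probability at least $0.99$, a randomized method finds $x\in\mathcal F_0$ such that*

$$\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|x'-x\|\le r}\partial f(x')\Big)\le\delta,\tag{3}$$

*where $\partial f$ is the Clarke subdifferential. It uses $O(K(L/\delta)^2\log(2K))$ values and gradients of $f$. Gradients are taken only at random points with absolutely continuous distributions.*

At such points both components are almost surely differentiable, so our oracle supplies $\nabla f$. Furthermore, $\partial f\subset\partial f_1-\partial f_2$ [4]. Under **A3**, condition (3) with $r=\rho$ therefore implies (2). Thus, up to a logarithmic factor,

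$$O\Big(\Big(1+\frac{\Delta}{\rho\delta}\Big)\frac{L^2}{\delta^2}\Big)\tag{4}$$

calls suffice.

To exclude criticality we use the quantity

$$\begin{aligned}E_f(x,d)&=f_1(x-d)-f_1(x)+f_2(x+d)-f_2(x)\\&=f(x-d)-f(x)+\big[f_2(x+d)-2f_2(x)+f_2(x-d)\big].\end{aligned}\tag{5}$$

**LEMMA 2.2.** *If $E_f(x,d)<-3\varepsilon$ for some $\|d\|\le1$, then $x$ is not $(\varepsilon,\varepsilon)$-critical.*

*Proof.* Condition (2) with $\delta=\varepsilon$ gives $E_f(x,d)\ge(\xi_2-\xi_1)^Td-2\varepsilon\ge-3\varepsilon$. □

Fix an even $C^\infty$ function $\chi$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, is nonincreasing on $[0,\infty)$, and satisfies $|\chi'|\le2$. Define $\psi$, $\varphi$ and $\theta$ by

$$\psi(t)=t\chi(t),\qquad\varphi(t)=2t\big(\chi(t/24)-\chi(t)\big),\qquad\theta''(t)=\chi(t/50),\quad\theta(0)=\theta'(0)=0.$$

Then $|\psi|\le2$, $\psi'\le1$, $|\varphi|\le96$ and $|\theta'|\le100$. The function $\theta$ is convex, and $\theta(t)-\theta_\infty|t|$ is bounded for a constant $\theta_\infty$.

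## 3 Tree model for DC functions

Let $B\ge2$ and $J\ge1$ be integers and put $Q=100B$. We write $a\lesssim b$ if $a\le(BJ)^cb$ for an absolute constant $c$.

Three small parameters $\gamma$, $\nu$ and $1/R$ will be chosen, in this order. Constants in $O(\gamma)$, $O(\nu)$ and $O(1/R)$ may depend on parameters fixed earlier, but not on the point considered.

### 3.1 A function with many scales

Consider the complete $B$-ary tree of depth $J$ with root $o$. The depth of a node $v$ is $|v|$, and the children of an internal node $v$ are $v1,\dots,vB$. Give each node $u\ne o$ a variable $p_u$, write $\partial_u=\partial/\partial p_u$, and set

$$\beta_{vj}(p)=\big(1-\chi(p_{v(j-1)}/12)\big)\prod_{i=j}^B\chi(p_{vi}/12),$$

where the first factor is omitted for $j=1$. These weights are nonnegative, and their sum over $j$ telescopes to $\chi(p_{vB}/12)\le1$.

Put $W_o=1$ and $W_u=W_v\beta_u$ for a child $u$ of $v$. At each depth the weights $W_v$ sum to at most one. Finally, let $G_v=0$ for leaves, and otherwise let

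$$G_v(p)=\sum_{u\text{ child of }v}\Big[\varphi(p_u)+\beta_u(p)\big(\psi(p_u)+Q^{-1}G_u(p)\big)\Big].$$

The function $G_v$ depends only on variables of strict descendants of $v$. It is locally independent of $p_u$ wherever $|p_u|>48$.

**LEMMA 3.1.** *The following properties hold for each internal node $v$.*

*(i) We have $|G_v|\le Q$, and the derivatives of $G_v$ up to order three have operator norm $\lesssim1$.*

*(ii) For a child $u$ of $v$, we have $\partial_uG_o=Q^{-|v|}W_v\,\partial_uG_v$. If $p_u=0$, then $\partial_uG_v=\beta_u$.*

*(iii) If $|p_{vB}|\le2$, then $\partial_uG_v\ge1$ for some child $u$ of $v$.*

*Proof.* (i) Induction gives $|G_v|\le96B+3\le Q$. Let $a_k$ be the supremum, over $v$ and $p$, of the norm of the $k$th derivative of $G_v$. It is finite. Since $\sum_u\beta_u\le1$, the product rule gives

$$(1-1/Q)a_k\lesssim1+a_0+\dots+a_{k-1}\qquad(k\le3),$$

and the claim follows.

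(ii) The first formula is the chain rule along the path from $o$ to $v$. The second holds because $\psi'(0)=1$, while $\varphi$ and all weights are locally constant in $p_u$ near zero.

(iii) Let $k<B$ be the last index with $|p_{vk}|>12$, or $k=0$ if there is none.

Suppose first that $k\ge1$ and $|p_{vk}|<24$, and take $u=vk$. Then $\varphi'(p_u)=2$ and $\psi'(p_u)=0$. The factor $\chi(p_u/12)$ has derivative at most $1/6$ in absolute value. It occurs in $\beta_{v(k+1)}$, and also in $\beta_{v1},\dots,\beta_{vk}$, where its coefficients sum to at most one. Hence $\sum_j|\partial_u\beta_{vj}|\le1/3$. Each weight multiplies a quantity of absolute value at most 3, so $\partial_uG_v\ge1$.

Otherwise take $u=v(k+1)$. Then $\beta_u=1$ and $|p_u|\le12$, so all $\partial_u\beta_{vj}$ vanish. Thus $\partial_uG_v=2-\psi'(p_u)\ge1$. □

### 3.2 The variables

The DC components will be functions of $X\in\mathbb R^m$. The root owns one coordinate $y_o$. Every other node $u$ owns coordinates $y_u$, $z_u$ and $N_u-1$ further ones, where $N_u=2B^{J-|u|+1}$. Thus $m\lesssim B^J$.

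Denote the further coordinates, multiplied by $\sqrt{N_u}$, by $\zeta_{u,1},\dots,\zeta_{u,N_u-1}$. Put $\zeta_{u,0}=y_u$ and $\zeta_{u,N_u}=z_u$. Define the linear forms

$$q_{u,i}=Q^{|u|}(\zeta_{u,i-1}-\zeta_{u,i}),\qquad p_u=\sum_{i=1}^{N_u}q_{u,i}=Q^{|u|}(y_u-z_u),$$

and let $F(X)=Q^{-1}G_o(p(X))$. By Lemma 3.1, for a child $u$ of $v$,

$$\frac{\partial F}{\partial y_u}=-\frac{\partial F}{\partial z_u}=W_v\,\partial_uG_v.\tag{6}$$

In particular, $|F|\le1$ and $\|\nabla F\|\lesssim1$.

Dots will denote derivatives at $X$ along a direction $h$. We measure curvature by

$$S=\sum_{\lambda:\ |\lambda(X)|\le48}\lambda(h)^2,$$

where $\lambda$ runs through all the forms $y_u$, $z_u$ and $p_u$, including $y_o$.

The next function supplies this curvature while revealing the coordinates of a node only one at a time. With $N=N_u$ and $C_1=200\|\psi''\|_\infty+2\|\psi'\|_\infty^2$, set

$$\tilde p_u=p_u-\frac1N\sum_i\psi(Nq_{u,i}),\qquad H_u=2\theta(\tilde p_u)+\frac{C_1}N\sum_i\theta(Nq_{u,i}),$$

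$$H_*=\sum_u\theta(y_u)+\sum_{u\ne o}\theta(z_u),\qquad H=H_*+\sum_{u\ne o}H_u.$$

**LEMMA 3.2.** *The following properties hold.*

*(i) Each $H_u$ is convex, and $\ddot H_u\ge\dot p_u^2$ where $|p_u|\le48$. Consequently, $\ddot H\ge S$.*

*(ii) We have $\partial H_u/\partial q_{u,i}=0$ whenever $q_{u,i}=0$.*

*(iii) We have $\|\nabla H\|\lesssim Q^JB^{J/2}$ and $\|\nabla^2H\|\lesssim Q^{2J}$.*

*Proof.* We drop the index $u$ from the forms. Put $A=N\sum_{i:\,|Nq_i|\le2}\dot q_i^2$. Then $|\ddot{\tilde p}|\le\|\psi''\|_\infty A$. By the Cauchy–Schwarz inequality, $(\dot p-\dot{\tilde p})^2\le\|\psi'\|_\infty^2A$. Therefore

$$\ddot H_u\ge2\theta''(\tilde p)\,\dot{\tilde p}^{\,2}+2(\dot p-\dot{\tilde p})^2.$$

If $|p|\le48$, then $|\tilde p|\le50$ and $\theta''(\tilde p)=1$. This proves (i).

Next,

$$\partial H_u/\partial q_i=2\theta'(\tilde p)\big(1-\psi'(Nq_i)\big)+C_1\theta'(Nq_i),$$

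which proves (ii). It also shows that, with respect to $q$, the gradient of $H_u$ has norm $\lesssim\sqrt N$ and its Hessian has norm $\lesssim N$.

The map $X\mapsto q$ has norm at most $2Q^{|u|}\sqrt N$, and $Q^{|u|}N\le2BQ^J$. Hence $\|\nabla H_u\|\lesssim Q^J$ and $\|\nabla^2H_u\|\lesssim Q^{2J}$. There are at most $2B^J$ nodes, and they own disjoint sets of coordinates. This gives (iii). □

### 3.3 The DC components

For an internal node $v$, let $Z_v=(y_v,z_{v1},\dots,z_{vB})$. Write $\hat p_u=Q^{|u|}y_u$ and define

$$\ell_v=\sum_{u\text{ child of }v}\partial_uG_v(p)\,z_u-y_v,\qquad\mu_v=\chi(p_{vB})\,\chi(\|Z_v\|)\,\ell_v,\qquad c_v=W_v(\hat p)\,\chi(Q^J\|Z_v\|).$$

With $C_0=1+\|\psi''\|_\infty$ and sums over internal nodes, put

$$g=\psi(y_o)+F+\gamma\sum_vc_v\,\psi(\mu_v/\gamma),\qquad P=C_0\gamma\sum_v\theta(\mu_v/\gamma),\tag{7}$$

$$g_2=P+\Lambda H,\qquad g_1=g+g_2.$$

We call $\gamma c_v\psi(\mu_v/\gamma)$ the *mask* of $v$. Its value is negligible, but it cancels the derivatives of $g$ in the coordinates $Z_v$ until the subtree of $v$ has been explored.

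**LEMMA 3.3.** *There is $\Lambda\lesssim1$ such that, for all sufficiently small $\gamma$, the functions $g_1$ and $g_2$ are convex, vanish at zero and have bounded Hessians. Both lie within bounded distance of one positively homogeneous function. Moreover,*

$$|g|\le4,\qquad\|\nabla g\|\lesssim1,\qquad\|\nabla g_i\|\lesssim Q^JB^{J/2},\tag{8}$$

$$\|\nabla g_i(X)-\nabla g_i(X')\|\lesssim Q^J(1+\|X\|+\|X'\|)+Q^{2J}\|X-X'\|.\tag{9}$$

*Proof.* Regard $\mu_v$ as a function of the independent variables $p$ and $Z_v$. By Lemma 3.1, its first two derivatives are $\lesssim1$. It is locally independent of every variable whose absolute value exceeds 48. Nodes of equal depth use disjoint sets of variables, so $\sum_v|\ddot\mu_v|\lesssim S$.

For the same reason, the second derivative of $\psi(y_o)+F$ is $\lesssim S$ in absolute value. Also, $\dot c_v^2+|\ddot c_v|$ is bounded by a multiple of $S$ that is independent of $\gamma$.

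The second derivative of a mask is

$$\gamma^{-1}c_v\psi''\dot\mu_v^2+c_v\psi'\ddot\mu_v+2\psi'\dot c_v\dot\mu_v+\gamma\psi\,\ddot c_v,$$

where $\psi$ and its derivatives are evaluated at $\mu_v/\gamma$. It vanishes unless $|\mu_v|\le2\gamma$, and in that case $\theta''(\mu_v/\gamma)=1$. Since $|2\psi'\dot c_v\dot\mu_v|\le\dot\mu_v^2/\gamma+\gamma\psi'^2\dot c_v^2$, it is at least

$$-C_0\gamma^{-1}\theta''(\mu_v/\gamma)\dot\mu_v^2-\|\psi'\|_\infty|\ddot\mu_v|-O(\gamma)S.$$

The corresponding term of $P$ has second derivative at least

$$C_0\gamma^{-1}\theta''(\mu_v/\gamma)\dot\mu_v^2-100C_0|\ddot\mu_v|.$$

Hence both $\ddot P$ and $\ddot g+\ddot P$ are at least $-\Lambda S$, with $\Lambda\lesssim1$ independent of small $\gamma$. Convexity now follows from Lemma 3.2.

The gradient of $\mu_v$ with respect to $p$ is $\lesssim\|Z_v\|$. With respect to $X$ we therefore have

$$\|\nabla\mu_v\|\lesssim1+Q^J\min\{1,\|Z_v\|\}.$$

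This is $\lesssim1$ wherever $c_v\ne0$. Since $\sum_vc_v\le J$, the first two estimates in (8) hold for small $\gamma$.

The gradients $\nabla\mu_v$ at a given depth are orthogonal. Thus

$$\|\nabla P(X)\|\lesssim Q^J\min\{B^{J/2},1+\|X\|\}.$$

Together with Lemma 3.2, this gives the rest of (8) and (9).

For fixed $\gamma$ all Hessians are bounded, and all terms vanish at zero. Finally, $g$ and $P$ are bounded, and $H$ differs by a bounded function from

$$\theta_\infty\Big(\sum|y_u|+\sum|z_u|+2\sum|p_u|+C_1\sum|q_{u,i}|\Big).\qquad\square$$

## 4 Hard pairs

Let $g_1,g_2$ be $C^\infty$ convex functions on $\mathbb R^m$ that vanish at zero and have bounded gradients and Hessians. Suppose that the coordinates are divided into blocks $X_1,\dots,X_T$, the last of which is a single coordinate $y_o$. For $0<\varepsilon\le1/10$, we call the pair *$(T,\varepsilon)$-hard* if the following conditions hold.

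- **H1** We have $|g_1-g_2|\le4$, and both functions lie within bounded distance of a positively homogeneous function $g_\infty$.
- **H2** If $|y_o|\le1/2$, then $E_g(X,h)\le-9\varepsilon$ for some $\|h\|\le1$.
- **H3** For each $k\ge1$, if $X_j=0$ for all $j\ge k$, then $\nabla_{X_j}g_i(X)=0$ for all $j>k$ and $i=1,2$.

Lemma 3.3 gives **H1** for the tree model. We next verify the other two conditions.

**LEMMA 4.1.** *For small $\gamma$, the tree model satisfies **H2** with $1/\varepsilon\lesssim1$.*

*Proof.* Fix $X$ with $|y_o|\le1/2$. We construct a path from the root, starting with $a_o=1$. At a node $v$ we stop if $v$ is a leaf or $|p_{vB}|>2$. Otherwise we move to a child $u$ given by Lemma 3.1(iii) and set

$$a_u=a_v/\partial_uG_v(p)\in(0,1].$$

Define $w\in\mathbb R^m$ by $y_o(w)=1$ and by $\zeta_{u,i}(w)=a_u$ for all $i$ and all $u\ne o$ on the path. All other coordinates of $w$ are zero. Then $\|w\|^2\le1+3J$.

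All forms $q_{u,i}$ and $p_u$ are constant on the line $X+\tau w$. Hence so are $F$ and every $H_u$.

The quantity $A_v=\chi(p_{vB})\ell_v$ is also constant on this line for every internal $v$. Off the path, $Z_v$ does not change. Where the path continues from $v$ to $u$, the slope of $\ell_v$ is $a_u\partial_uG_v-a_v=0$. If the path ends at $v$, then $\chi(p_{vB})=0$.

Consequently, on this line,

$$P=C_0\theta_\infty\sum_v|A_v|\,\chi(\|Z_v\|)+O(\gamma).$$

At most $J$ summands vary with $\tau$. If a summand is not identically zero, then $\|Z_v\|\le2$ somewhere on the line, and so $|A_v|\lesssim1$. The sum therefore has second derivative $\lesssim1$ in $\tau$. The same is true of $\Lambda H_*$. Thus

$$g_2(X+\tau w)-2g_2(X)+g_2(X-\tau w)\le\Lambda_1\tau^2+O(\gamma),$$

where $\Lambda_1$ is independent of $X$ and $\gamma$ and satisfies $2\sqrt J\le\Lambda_1\lesssim1$.

For $0\le\tau\le1/2$, formula (7) gives $g(X-\tau w)-g(X)=-\tau+O(\gamma)$. Take $\tau=1/(2\Lambda_1)$ and $h=\tau w$. By (5),

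$$E_g(X,h)\le-\tau/2+O(\gamma)\le-\tau/3.$$

We may take $\varepsilon=\tau/27$. □

Number the nodes $1,\dots,T$ in postorder: subtrees are listed from left to right, and each node follows its last child. Let $t(v)$ be the number of $v$. Then $t(vB)=t(v)-1$ and $B^J<T=t(o)\le2B^J$.

Place $y_o$ in block $T$. For a child $u$ of $v$, place the coordinate corresponding to $\zeta_{u,i}$ in block

$$\min\{t(u)+i,\ t(v)-1\}.$$

The subtree of $v$ has at most $N_u$ nodes. Hence $y_u$ lies in block $t(u)$, and $z_u$ lies in block $t(v)-1$.

**LEMMA 4.2.** *With these blocks, the tree model satisfies **H3**.*

*Proof.* Suppose that $X_j=0$ for $j\ge k$. Call a coordinate *hidden* if its block number exceeds $k$.

Neighbours in a chain $\zeta_{u,0},\dots,\zeta_{u,N_u}$ have block numbers differing by at most one. Thus every $q_{u,i}$ involving a hidden coordinate is zero. By Lemma 3.2(ii) and $\theta'(0)=0$, all hidden partial derivatives of $H$ vanish.

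Let $v$ be internal with $t(v)\le k$. Then $\mu_v$ involves no hidden coordinate. The only hidden coordinates in $c_v$ are variables $y_u$ occurring in $W_v(\hat p)$, which is locally constant in $y_u$ near zero. So neither the mask of $v$ nor its term in $P$ contributes a hidden derivative.

Now let $v$ be internal with $t(v)>k$. Then $Z_v=0$ and $p_{vB}=0$. Hence $\mu_v=0$, and the term of $v$ in $P$ has zero gradient. The vectors $Z_a$ of all ancestors $a$ of $v$ vanish too, so $c_v=W_v(\hat p)=W_v(p)$. The gradient of the mask is therefore

$$W_v\Big(\sum_{u\text{ child of }v}\partial_uG_v\,\nabla z_u-\nabla y_v\Big).\tag{10}$$

It remains to compare (10) with the gradient of $\psi(y_o)+F$. If $z_u$ is hidden, its parent $v$ has $t(v)>k$, and (10) cancels (6).

If $y_u$ is hidden and $u\ne o$, then $p_u=0$. By (6) and Lemma 3.1(ii), the derivative of $\psi(y_o)+F$ in $y_u$ equals $W_u$. This formula also holds for $u=o$. When $u$ is internal, its own mask cancels this derivative.

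When $u$ is a leaf, the node numbered $t(u)-1\ge k$ is the immediate left sibling of a node $a$, where $a$ is $u$ or an ancestor of $u$. The $p$-variable of this sibling is zero. Hence $\beta_a=0$ and $W_u=0$. □

The tolerance in Lemma 4.1 decreases as the tree grows. If no estimate for the components is required, a variant with one mask gives an absolute tolerance.

**LEMMA 4.3.** *There are absolute constants $\varepsilon,L_0>0$ such that, for every $B\ge2$, there is a $(B+1,\varepsilon)$-hard pair whose difference is $L_0$-Lipschitz.*

*Proof.* We first replace $G_o$. Fix $1>r_1>\dots>r_B>1/2$. We construct functions $\Phi_k(p_1,\dots,p_k)$ and numbers $s_k\in(0,1/4]$ such that

$$\|\nabla\Phi_k\|>r_k\quad\text{whenever }|p_k|\le s_k.\tag{11}$$

Let $s_1=1/4$ and $\Phi_1=s_1\psi(p_1/s_1)$. Given $\Phi_k$, let $b_k\in[0,1]$ be a smooth function of $\|\nabla\Phi_k\|$ that equals 1 up to $(r_k+r_{k+1})/2$ and equals 0 from $r_k$ onwards. Put

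$$\Phi_{k+1}=\Phi_k+s_{k+1}\psi(p_{k+1}/s_{k+1})\,b_k.$$

Its gradient is $\big(\nabla\Phi_k+O(s_{k+1}),\ \psi'(p_{k+1}/s_{k+1})b_k\big)$. It is exactly $(\nabla\Phi_k,0)$ wherever $\|\nabla\Phi_k\|>r_k$.

Taking each $s_{k+1}$ small therefore preserves (11). It also ensures that $\Phi=\Phi_B$ satisfies $|\Phi|\le1$ and $\|\nabla\Phi\|\le2+\|\psi'\|_\infty$. By induction, $\Phi$ has bounded derivatives of every order and is locally independent of $p_k$ where $|p_k|>2$. If $p_k=0$, then (11) shows that $\Phi=\Phi_k$ near $p$.

Use the variables, blocks and functions $H_u$ defined above with $J=1$ and with $Q$ replaced by 1. Lemma 3.2(i)–(ii) does not depend on the value of $Q$. Write $z=(z_1,\dots,z_B)$ and $Z=(y_o,z)$, and set

$$\mu=\chi(2p_B/s_B)\,\chi(\|Z\|)\,\big(\nabla\Phi(p)^Tz-y_o\big),$$

$$g=\psi(y_o)+\Phi(p)+\gamma\chi(\|Z\|/s)\,\psi(\mu/\gamma),\qquad g_2=C_0\gamma\theta(\mu/\gamma)+\Lambda_0H_*+\Lambda\sum_uH_u,$$

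with $g_1=g+g_2$. Below, $C$ denotes absolute constants and $K\ge1$ denotes constants depending on $\Phi$.

We have $\|\nabla\mu\|\le C+K\|Z\|$. Choosing $s\le1/K$ and then $\gamma$ small makes $\|\nabla g\|\le C$.

The Hessian of $\mu$ with respect to $Z$ is bounded by $C$, and its other blocks are bounded by $K$. Young's inequality gives

$$|\ddot\mu|\le C\|\dot Z\|^2+K\sum_{|p_u|\le48}\dot p_u^2,$$

and $\ddot\mu=0$ where $\|Z\|>2$. The mask computation in Lemma 3.3 now gives convexity with an *absolute* $\Lambda_0$ and a sufficiently large $\Lambda$. Condition **H1** holds as in that lemma.

For **H2**, take $w$ as in Lemma 4.1, with $(a_1,\dots,a_B)=\nabla\Phi/\|\nabla\Phi\|^2$ if $|p_B|\le s_B$, and $a_1=\dots=a_B=0$ otherwise. Then $\|w\|^2\le13$ by (11). Along $w$, the functions $\Phi(p)$ and $H_u$ are constant, and $\mu$ is a constant multiple of $\chi(\|Z\|)$. This multiple is at most $C$ in absolute value, unless $\mu$ vanishes on the whole line. Thus $\Lambda$ and $K$ do not enter the estimate of Lemma 4.1, and $\Lambda_1$ and $\varepsilon$ are absolute.

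For **H3**, let $k\le B$ and $X_j=0$ for $j\ge k$. Then $Z=0$ and $p_k=\dots=p_B=0$. As in (10), the mask cancels the derivatives in $Z$. The derivatives in $y_u$ with $u>k$ vanish because $\Phi=\Phi_k$ near $p$. The function $g_2$ has no hidden derivative, since $\mu=0$ and Lemma 3.2(ii) applies. □

## 5 Lower bounds

We now turn a hard pair into problems that are difficult for all algorithms. First we extend **H3** to the open sets

$$V_k=\{X\mid\|X_j\|<\nu/2\text{ for all }j\ge k\}$$

without losing convexity.

**LEMMA 5.1.** *Let $(g_1,g_2)$ be a hard pair and $0<\nu\le1$. There are $C^\infty$ convex functions $\tilde g_1,\tilde g_2$, vanishing at zero, with $|\tilde g_1-\tilde g_2|\le4$ and $\|\nabla\tilde g_i-\nabla g_i\|=O(\nu)$. On $V_k$ they do not depend on the blocks after $X_k$.*

*Proof.* Define a map $\Theta$ by $\Theta_1=X_1$ and

$$\Theta_k=(1-\pi_k)X_k,\qquad\pi_k=\prod_{j\ge k-1}\chi(\|X_j\|/\nu)\qquad(k\ge2).$$

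Then $\Theta(X)-X=O(\nu)$. On the support of $\pi_k$, all blocks $j\ge k-1$ of $X$ and $\Theta(X)$ have norm at most $2\nu$. There, **H3** and the bounded Hessians give

$$\nabla_{X_k}g_i(\Theta(X))=O(\nu).\tag{12}$$

The first derivative of $\pi_kX_k$ is bounded uniformly in $\nu$. It follows that $\nabla(g_i\circ\Theta)-\nabla g_i=O(\nu)$.

Let $I_k=\{j\ge k-1\mid\nu<\|X_j\|<2\nu\}$. Call $k\ge2$ *active* if $I_k\ne\emptyset$ and $\|X_k\|\le2\nu$. If $k$ is not active, then $\ddot\Theta_k=0$. If it is active, then

$$\|\ddot\Theta_k\|=O(\nu^{-1})\,D_k,\qquad D_k=\|h_k\|^2+\sum_{j\in I_k}\|h_j\|^2.$$

By (12) and the convexity of $g_i$, the second derivative of $g_i\circ\Theta$ is at least $-K\sum_{k\text{ active}}D_k$, with $K$ independent of $\nu$.

To remove this defect, fix a $C^\infty$ convex function $\omega$ with bounded derivative such that $\omega=0$ on $(-\infty,1/2]$, $\omega(1)\ge1$, and $\omega''>0$ on $[1,2]$. Put

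$$\Gamma_k(X)=\sqrt{1+\|X_k\|^2}-1+\sum_{j\ge k-1}\omega(\|X_j\|),\qquad\Omega(X)=\nu^2\sum_{k\ge2}\omega\big(\Gamma_k(X/\nu)\big).$$

Every summand of $\Omega$ is convex, and $\nabla\Omega=O(\nu)$. For active $k$ we have $\Gamma_k(X/\nu)\ge1$, where $\omega'\ge2$. The $k$th summand then has second derivative at least a positive absolute constant times $D_k$.

Hence $\tilde g_i=g_i\circ\Theta+K'\Omega$ is convex for some $K'$ independent of $\nu$.

On $V_k$, both $\Theta_l$ and the $l$th summand of $\Omega$ vanish for $l>k$. For $l\le k$ they do not depend on the blocks after $X_k$. □

**LEMMA 5.2.** *Let $(g_1,g_2)$ be $(T,\varepsilon)$-hard, with $\|\nabla(g_1-g_2)\|\le L_0$ and $\|\nabla g_i\|\le M_0$, where $M_0\ge1$. To every $n\times m$ matrix $U$ with orthonormal columns one can assign $C^\infty$ convex functions $f_1,f_2$ on $\mathbb R^n$ with the following properties.*

*(i) Assumptions **A1** and **A2** hold with $L=L_0+1$, $\Delta=4$ and $M$ an absolute multiple of $M_0$.*

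*(ii) Every $x\in\mathcal F_0$ has $\|x\|\le1+1/\varepsilon$. If $\|x\|\le2+1/\varepsilon$, then $\|\nabla f_i(x)-U\nabla g_i(U^Tx)\|\le1$.*

*(iii) For sufficiently large $n$ and uniformly random $U$, every algorithm making at most $T-1$ calls returns an $(\varepsilon,\varepsilon)$-critical point with probability at most $0.01$.*

*(iv) For $n=m+T$, every deterministic algorithm making at most $T-1$ calls fails to return such a point for some $U$.*

*Proof.* Let $\sigma(x)=\chi(\|x\|/R)$ and $a_i(x)=\tilde g_i(U^Tx)$. Define

$$\begin{aligned}f_1(x)&=\sigma(x)a_1(x)+C_2M_0\sqrt{R^2+\|x\|^2}+4\varepsilon\sqrt{1+\|x\|^2},\\f_2(x)&=\sigma(x)a_2(x)+C_2M_0\sqrt{R^2+\|x\|^2}.\end{aligned}$$

All estimates below are uniform in $n$ and $U$.

*Assumptions.* For small $\nu$, the functions $a_i$ are $2M_0$-Lipschitz and vanish at zero. The Hessian of $\sigma a_i$ is therefore bounded below by an absolute multiple of $-(M_0/R)I$, and it vanishes for $\|x\|>2R$. For $\|x\|\le2R$, the Hessian of $\sqrt{R^2+\|x\|^2}$ is at least $I/(12R)$. So an absolute constant $C_2$ makes both components convex, and **A2** holds.

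Since $|a_1-a_2|\le4$, we have $f(x)\ge-4+4\varepsilon\sqrt{1+\|x\|^2}$, while $f(0)=4\varepsilon$. This gives the bounds on the gap and on $\mathcal F_0$. The gradient estimates in (i) and (ii) hold with error $4\varepsilon+O(\nu)+O(1/R)$, which can be made smaller than one.

*Noncritical points.* Let $\|d\|\le1$ and $X=U^Tx$. Both $a_1(x-d)$ and $a_2(x+d)$ lie within a bounded distance of $a_2(x)$. First differences of $\sigma$ are $O(1/R)$. Its second differences are $O(1/R^2)$, and $a_2(x)=O(R)$ wherever they are nonzero. Hence

$$E_f(x,d)=\sigma(x)E_g(X,U^Td)+4\varepsilon\Big(\sqrt{1+\|x-d\|^2}-\sqrt{1+\|x\|^2}\Big)+O(\nu)+O(1/R).\tag{13}$$

If $\|x\|\le R$ and $|y_o|\le1/2$, take $d=Uh$ with $h$ from **H2**. Then (13) is at most $-5\varepsilon+O(\nu)+O(1/R)$.

If $\|x\|>R$, take $d=x/\|x\|$. By **H1**, the functions $s\mapsto g_i(sX)-sg_\infty(X)$ are convex and bounded on $[0,\infty)$, uniformly in $X$. They are therefore uniformly Lipschitz on $[1/2,\infty)$. The two terms containing $g_\infty$ cancel in $E_g(X,X/\|x\|)$, so this quantity is $O(1/R)$. Thus (13) equals $-4\varepsilon+O(\nu)+O(1/R)$.

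Choose $\nu$ small and then $R$ large. By Lemma 2.2,

$$\text{every }(\varepsilon,\varepsilon)\text{-critical point has }\|x\|\le R\text{ and }|y_o|>1/2.\tag{14}$$

*Algorithms.* Fix the random choices of the algorithm. We may assume that it queries $x_1,\dots,x_{T-1}$ and returns $x_T$. Split $U=(U_1,\dots,U_T)$ according to the blocks.

Consider an auxiliary run in which the $k$th call is answered with $U_{k+1},\dots,U_T$ replaced by zero. In this run, $x_k$ depends only on $U_1,\dots,U_{k-1}$. Suppose that

$$\|x_k\|>2R\quad\text{or}\quad U^Tx_k\in V_k\qquad\text{for every }k\le T.\tag{15}$$

By Lemma 5.1, the auxiliary functions then agree with the true ones near each query. So the auxiliary run is the true run, and (14) shows that its output is not critical.

Let $U$ be uniformly random. Given $U_1,\dots,U_{k-1}$, each later column is uniform on the unit sphere of a subspace of dimension at least $n-m$. By Markov's inequality and a union bound, (15) fails with probability at most

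$$\frac{16R^2mT}{\nu^2(n-m)}.$$

For large $n$ this proves (iii), after averaging over the random choices of the algorithm.

For (iv), choose $U_k$ during the auxiliary run, with columns orthogonal to $U_1,\dots,U_{k-1}$ and to $x_1,\dots,x_k$. This is possible when $n=m+T$, and it ensures (15). □

We are now ready to state the main results.

**THEOREM 5.3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $N$ there are a dimension $n$ and a distribution on problems (1), with $C^\infty$ Lipschitz components and satisfying **A1** with $L=\Delta=1$, on which every algorithm making at most $N$ calls returns an $(\varepsilon_0,\varepsilon_0)$-critical point with probability at most $0.01$.*

*Proof.* Apply Lemma 5.2 to the pair of Lemma 4.3 with $B\ge N$. Then divide both components and both tolerances by $\max\{L_0+1,4\}$. □

**THEOREM 5.4.** *There is an absolute constant $c$ with the following property. For all integers $B\ge2$ and $J\ge1$ there are a tolerance $\varepsilon\ge(BJ)^{-c}$, a dimension $n$ and a distribution on problems (1) with $C^\infty$ components, satisfying **A1**–**A3** with*

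$$L=\Delta=1,\qquad\frac1\rho=(BJ)^c(100B)^J,\qquad M=(BJ)^c(100B)^JB^{J/2},$$

*on which every algorithm making at most $B^J$ calls returns an $(\varepsilon,\varepsilon)$-critical point with probability at most $0.01$.*

*Moreover, in some dimension $n\le(BJ)^cB^J$, every deterministic algorithm making at most $B^J$ calls fails on a problem with these parameters.*

*Proof.* By Lemmas 3.3, 4.1 and 4.2, the tree model is $(T,\varepsilon)$-hard with $T>B^J$, $1/\varepsilon\lesssim1$ and $m+T\lesssim B^J$. Apply Lemma 5.2. By (8), we obtain $L\lesssim1$ and $M\lesssim Q^JB^{J/2}$.

It remains to verify **A3**. Let $x\in\mathcal F_0$ and $\|x'-x\|\le\rho\le Q^{-J}$. Both points have norm at most $2+1/\varepsilon\lesssim1$. Convexity, (9) and Lemma 5.2(ii) give

$$f_i(x)-f_i(x')-\nabla f_i(x')^T(x-x')\le\big(\nabla f_i(x)-\nabla f_i(x')\big)^T(x-x')\lesssim Q^J\rho.$$

This linearization error is at most $\varepsilon$ for some $\rho$ with $1/\rho\lesssim Q^J$. For this $\rho$ we have $\nabla f_i(x')\in\partial_\varepsilon f_i(x)$.

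Finally, divide both components and both tolerances by $\max\{L,4\}\lesssim1$. □

## 6 Consequences

**COROLLARY 6.1.** *Let $0<\eta<2/3$, let $\Pi$ be a polynomial, and take $L=\Delta=1$. No algorithm finds an $(\varepsilon,\varepsilon)$-critical point with probability at least $1/2$, in all dimensions and for all parameter values, within*

*(i) $\Pi(1/\varepsilon)\,\rho^{-(1-\eta)}$ calls under **A1** and **A3**, or*

*(ii) $\Pi(1/\varepsilon)\,M^{2/3-\eta}$ calls under **A1** and **A2**.*

*Proof.* Fix $B$ so large that $\alpha=\log100/\log B$ satisfies

$$(1+\alpha)(1-\eta)<1\quad\text{and}\quad(3/2+\alpha)(2/3-\eta)<1.$$

In Theorem 5.4, the factor $\Pi(1/\varepsilon)$ is at most polynomial in $J$. Both proposed bounds are therefore $o(B^J)$ as $J\to\infty$. □

Together with (4), part (i) shows that the optimal exponent of $1/\rho$ is 1. Substituting $\rho=\varepsilon/(2M)$ in (4) gives the upper exponent 1 for $M$, which part (ii) does not match.

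**REMARK 6.2.** When $f_2=0$, the Goldstein condition (3) with $r=\varepsilon/(2L)$ implies (2). For general decompositions, criticality can be the much more expensive condition. On the problems of Theorem 5.4 with $B$ fixed, Theorem 2.1 reaches (3), with this $r$ and $\delta=\varepsilon$, in a number of calls polynomial in $J$. Reaching (2) takes exponentially many.

**REMARK 6.3.** The DC algorithm moves from $x$ to a minimizer of $x'\mapsto f_1(x')-\xi_2^Tx'$, where $\xi_2\in\partial f_2(x)$. Either this step decreases $f$ by more than $\varepsilon$, or $\xi_2\in\partial_\varepsilon f_1(x)$. On the problems of Theorem 5.3, the algorithm therefore reaches (2) within $1/\varepsilon_0$ iterations. Nevertheless, no inexact implementation of it can do so with a bounded number of oracle calls.

**REMARK 6.4.** The proof of Lemma 5.2 uses only agreement of the functions near the queries. All the lower bounds thus remain valid when the oracle returns every derivative of both components.

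## 7 Conclusions

We have shown that the stopping condition of PBDC has no dimension-free complexity bound in terms of the tolerances, the initial gap and the Lipschitz constant of the objective. Some quantitative information on the decomposition is necessary. The radius $\rho$, which PBDC derives from the Lipschitz constants of the components, describes the cost sharply: among dimension-free bounds that are polynomial in the other parameters, the optimal exponent of $1/\rho$ is 1.

Two questions remain open. The first is the optimal exponent of the global constant $M$, which lies in $[2/3,1]$. The second is the growth rate at fixed tolerances, where we have proved only that the cost is unbounded.

## References

[1] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani: On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566, 2021.

[2] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro and B. Woodworth: Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

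[3] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford: Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[4] F.H. Clarke: *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[5] D. Davis, D. Drusvyatskiy, Y.T. Lee, S. Padmanabhan and G. Ye: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *Advances in Neural Information Processing Systems*, 35, 2022.

[6] Y. Ding and Y. Yuan: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

[7] S. Gratton and Ph.L. Toint: Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

[8] K. Joki, A.M. Bagirov, N. Karmitsa and M.M. Mäkelä: New proximal bundle method for nonsmooth DC optimization. TUCS Technical Report No 1130, 2015.

[9] S. Kong and A.S. Lewis: The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652, 2022.

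[10] G. Kornowski: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[11] G. Kornowski and O. Shamir: Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research*, 23, 2022.

[12] J. Li and S. Pan: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[13] Yu. Nesterov: *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

[14] B. Woodworth and N. Srebro: Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 29, 2016.

[15] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie: Complexity of finding stationary points of nonconvex nonsmooth functions. *Proceedings of the 37th International Conference on Machine Learning*, 2020.
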